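\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{Where Does the Anchor Land? Biased Matrix Factorization in Every Dimension and at Every Regularization Strength}
\author{Claude}
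\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Community Notes ranks fact-checks by the note intercepts of an $L_2$-regularized Biased Matrix Factorization (BMF). Gamba, Ha, Romero and Schoenebeck proved that this is the ranking of a hypothetical reviewer, the anchor, placed at a fraction $s\in(0,1)$ of the mean ideology. Their theorem assumes centered notes, one ideological axis, quality uncorrelated with leaning, and regularization tending to zero. We keep the centering and remove the other three assumptions, and we let the number of fitted factors be arbitrary. Every global minimizer has an anchor, obtained by rescaling the skew of the pool separately along each principal axis of disagreement. As the regularization vanishes, the coefficients lie in $(0,1)$ and are smallest on the most polarizing axes, which settles the multidimensional case they left open. At positive regularization a coefficient can be negative, so that BMF leans \emph{against} the pool. We give a condition with an optimal constant that excludes this at every strength. With one spare factor and small enough penalties on the factors, the ranking has a closed form that contains no regularization weight. The underlying structure theorem holds for every rating matrix with centered rows. The conclusions survive constant noise and uniformly missing ratings once the number of ratings per note and per reviewer diverges.
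\end{abstract}

\section{Introduction}
\label{sec:intro}

A fact-check written for X's Community Notes reaches the public only if a statistical model gives it a high enough score. That model, Biased Matrix Factorization (BMF), explains part of each volunteer rating by the ideological fit between reviewer and note, and uses a per-note intercept as the score \citep{wojcik}. The aim is a score that belongs to no ideological camp.

\citet{gambaA} showed that the score nevertheless has a point of view. Suppose that ratings take the form
\begin{equation}
r_{ij}=q_j+\langle u_i,v_j\rangle ,
\label{eq:model}
\end{equation}
with quality $q_j$, note leaning $v_j\in\R^d$ and reviewer ideology $u_i\in\R^d$. The substitution $(u_i,q_j)\mapsto(u_i-\gamma,\,q_j+\langle\gamma,v_j\rangle)$ is invisible in the data, so the regularizer has to pick the \emph{anchor} $\gamma$. Their main theorem locates it at $s\mu_u$, where $\mu_u$ is the mean ideology and $0<s<1$. The theorem concerns $d=1$, uncorrelated $q$ and $v$, and the limit in which the regularization vanishes. They list higher dimensions, general misspecification and missing ratings among the matters left open.

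These restrictions matter in practice. The public ratings contain at least two axes of disagreement, while the production model fits one \citep{andreou}. The production penalty is also far from zero: on the note intercept it acts like about nine extra ratings of value zero \citep{laprevotte}. At positive regularization the fit does not reproduce the ratings, so it is no longer enough to compare exact decompositions. \textbf{We ask which viewpoint a global minimizer of the regularized objective adopts.} Our answers are the following.

\begin{enumerate}
\item \textbf{The anchor is set one principal axis at a time.} For any number of true axes, any number of fitted factors and all weights, the scores are a positive multiple of $q_j+\langle\gamma,v_j\rangle$. In the uncorrelated case $\gamma_k=s_k\mu_{u,k}$ with $s_k\le1$ (Theorem~\ref{thm:main}). Correlation only moves the origin. With $d$ fitted factors and vanishing regularization, the anchor solves a strictly convex problem and $0<s_1\le\dots\le s_d<1$ (Theorem~\ref{thm:limit}). The uncorrelated case $d=1$ of this limit is the theorem of \citet{gambaA}.
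\item \textbf{Positive regularization can reverse the bias.} An explicit inequality guarantees $s_k>0$ at every overall regularization strength. Its constant is optimal, since just beyond it the anchor can fall on the side opposite to the pool (Proposition~\ref{prop:reversal}). A neutral pool always recovers uncorrelated quality. A skewed pool can do so too, but only on an explicit curve of parameters (Corollary~\ref{cor:recovery}).
\item \textbf{A spare factor takes the anchor out of the designer's hands.} With more than $d$ factors the bias is never reversed. On an explicit range of weights the ranking is a whitened average rating and does not depend on the weights (Theorem~\ref{thm:spare}).
\item \textbf{The structure needs neither a model nor complete data.} On any rating matrix with centered rows, BMF applies a constrained spectral filter to the average rating (Theorem~\ref{thm:filter}). Fits to noisy, uniformly sampled ratings approach the complete-data fits as soon as the number of ratings per note and per reviewer diverges (Theorem~\ref{thm:sparse}).
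\end{enumerate}

\paragraph{Related work.}
The notion of an anchor, the ground truth model and the selection of a least-penalty exact fit all come from \citet{gambaA}, who also note how correlation shifts the anchor when $d=1$. Their sequel \citep{gambaB} studies welfare and incentives for mean and median anchors on a line, using exact fits and their noisy or partially observed counterparts. \citet{alimohammadi} prove consistency of factorization estimates relative to a canonical decomposition of the scalar model. Here the penalty stays at constant strength, and the bias it creates is the object of study. Other recent work reweights reviewers \citep{goyal} or analyzes coordinated attacks \citep{selvam}.

Our tools are classical. Without intercepts, $L_2$-regularized factorization is a nuclear norm problem solved by thresholding singular values \citep{srebro,udell}. A penalized note intercept adds an unknown rank-one update to the matrix being thresholded. We handle it with the secular equation \citep{golub} and with the inverse formula of \citet{loewner}, in the form used by \citet{gu}. The new step is a second-order argument that uses the updated eigenvalues as coordinates. It shows that the nonconvex objective creates no bias along an axis on which the pool is balanced.

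\section{Biased Matrix Factorization with Several Axes}
\label{sec:setup}

\subsection{The BMF Mechanism}

There are $n$ reviewers and $m$ notes. Until Section~\ref{sec:sparse} the whole rating matrix $R=(r_{ij})\in\R^{n\times m}$ is observed.

\begin{definition}[BMF with $\hat d$ factors]
\label{def:bmf}
Let $\hat d\ge1$. A parameter vector $\theta=(\hat c,\hat b,\hat q,\hat U,\hat V)$, where $\hat U,\hat V$ have rows $\hat u_i,\hat v_j\in\R^{\hat d}$, predicts $\hat r_{ij}=\hat c+\hat b_i+\hat q_j+\langle\hat u_i,\hat v_j\rangle$. Given five positive weights, a \emph{fit} is a global minimizer of
\begin{align*}
\mathcal L(\theta)&=\sum_{i,j}(r_{ij}-\hat r_{ij})^2+\Lambda(\theta),\\
\Lambda(\theta)&=\lambda_c\hat c^2+\lambda_b\|\hat b\|^2+\lambda_q\|\hat q\|^2+\lambda_u\|\hat U\|_F^2+\lambda_v\|\hat V\|_F^2 .
\end{align*}
Its \emph{score vector} is $\hat q$.
\end{definition}

Fits exist because $\Lambda$ is coercive. Only two combinations of the weights will matter:
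\[
\nu=\sqrt{\frac{\lambda_u\lambda_v}{nm}},\qquad \delta=\frac{n\nu}{\lambda_q}.
\]
Multiplying all weights by a common factor multiplies $\nu$ by that factor and fixes $\delta$. So $\nu$ is the overall strength, and $\delta$ is the price of the factors relative to the scores. In the simulations of \citet{gambaA}, $\nu=\lambda$ and $\delta=1/\kappa$.

\subsection{The Ground Truth and Its Principal Axes}

\begin{definition}[Centered ground truth]
\label{def:truth}
The ratings are given by \eqref{eq:model} with $\sum_jq_j=0$ and $\sum_jv_j=0$. The empirical covariance matrices $\Sigma_u$ of the $u_i$ and $\Sigma_v$ of the $v_j$ are invertible, and $q$ is not in the column space of the matrix $V$ with rows $v_j$.
\end{definition}

The change of coordinates $u_i\mapsto Tu_i$, $v_j\mapsto T^{-\top}v_j$ preserves $R$. We may therefore assume throughout that
\[
\Sigma_v=I,\qquad \Sigma_u=\diag(\sigma_1^2,\dots,\sigma_d^2),\qquad \sigma_1\ge\dots\ge\sigma_d>0 .
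\]
We call these coordinates the \emph{principal axes}, and $\sigma_k$ the \emph{polarization} of axis $k$. To allow for correlation between quality and leaning, put
\[
\gamma^0=-\frac1m\sum_jq_jv_j,\qquad q^\perp=q+V\gamma^0,\qquad \sigma_q^2=\frac{\|q^\perp\|^2}{m}>0,\qquad \mu=\mu_u-\gamma^0 ,
\]
where $\mu_u=\frac1n\sum_iu_i$. The ratings $q^\perp$ of a reviewer at $\gamma^0$ are uncorrelated with leaning, and $\mu$ is the skew of the pool relative to that reviewer. Axis $k$ is \emph{skewed} if $\mu_k\ne0$. When $\Cov(q,v)=0$ we have $\gamma^0=0$ and $\mu=\mu_u$. A fit has \emph{anchor} $\gamma$ if $\hat q=\alpha(q+V\gamma)$ for some $\alpha>0$.

\paragraph{Running example.}
Five reviewers have ideologies $-2,0,2,4,6$. There are ten notes, one for each pair of a quality in $\{-6,-3,0,3,6\}$ and a leaning in $\{-1,1\}$. Thus $d=1$, $\gamma^0=0$, $\mu=2$, $\sigma_1^2=8$ and $\sigma_q^2=18$. Take $\delta=1$. With one factor and $\nu\to0$, the formula of \citet{gambaA} puts the anchor near $0.47$. We will see that at $\nu=1$ the anchor is exactly $0$, and that adding a second factor moves it to exactly $6/5$ (Appendix~\ref{app:example}).

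\section{How $L_2$ Regularization Places the Anchor}
\label{sec:anchor}

BMF can explain the average rating of a note through its score or through the factors. A pattern that the factors already carry is cheap for them to absorb, so the polarizing part of the average rating tends to leave the scores. At positive regularization the factors also turn toward quality and absorb some of that. The anchor records the balance between these two effects.

\paragraph{Notation.}
Let $\bar r=R^\top\one/n$ be the vector of average ratings, and put
\[
a=\frac{\bar r}{\sqrt m},\qquad C=\frac{R-\one\bar r^\top}{\sqrt{nm}},\qquad D=C^\top C .
\]
The matrix $D$ records how reviewers disagree. For $M\succeq0$ we write $\ev_l(M)$ for its $l$th largest eigenvalue, taken to be $0$ beyond the dimension of $M$.

\subsection{The Reduced Problem}

For $M\succeq0$ and $z\in\R^m$ define
\begin{equation}
\Phi(M)=\frac1\nu\Bigl(\tr M-\sum_{l\le\hat d}\bigl(\sqrt{\ev_l(M)}-\nu\bigr)_+^2\Bigr),\qquad
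J(z)=\frac{\|a-z\|^2}{\delta}+\Phi(D+zz^\top).
\label{eq:J}
\end{equation}
Here $z$ stands for the part of the average rating that the scores do not explain.

\begin{lemma}[Reduction]
\label{lem:reduction}
Let $R\one=0$, and let $\Pi$ be the orthogonal projection onto the row space of $R$. Then $\min\mathcal L=nm\nu\min J$, and every $\theta$ satisfies
\begin{equation}
\frac{\mathcal L(\theta)}{nm\nu}\ge J\Bigl(a-\frac{\Pi\hat q}{\sqrt m}\Bigr)+\frac{\|\hat q-\Pi\hat q\|^2}{\delta m}.
\label{eq:lower}
\end{equation}
The score vectors of fits are exactly the vectors $\sqrt m\,(a-z)$ with $z$ a minimizer of $J$, and they lie in the row space. If $\hat d\ge\rank R$, then $J(z)-\|a-z\|^2/\delta$ is convex on the row space, so the score vector is unique. Proof in Appendix~\ref{app:reduction}.
\end{lemma}

A centered ground truth has $R\one=0$. Its row space has the orthonormal basis formed by $q^\perp/(\sigma_q\sqrt m)$ and the columns of $V/\sqrt m$. In this basis
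\begin{equation}
a=(\sigma_q,\mu_1,\dots,\mu_d),\qquad D=\diag(0,\sigma_1^2,\dots,\sigma_d^2),
\label{eq:coords}
\end{equation}
so BMF becomes a problem in $d+1$ variables, whatever $n$ and $m$ are.

\subsection{BMF Filters the Average Rating}

The next theorem describes the minimizers of $J$ without any model of how the ratings arose.

\begin{theorem}[Spectral filter]
\label{thm:filter}
Let $R\one=0$ and $\bar r\ne0$. Let $x_1>\dots>x_N\ge0$ be the eigenvalues of $D$ whose spectral projections $P_k$ satisfy $a_k:=\|P_ka\|>0$, and let $\xi=\ev_{\hat d}(D)$. Every fit has scores
\[
\hat q=\sum_{k=1}^Nf_k\,P_k\bar r ,
\]
where the numbers $f_k$ have the following properties.
\begin{enumerate}
\item[(i)] $0<f_N<1$, and $f_k\le f_N$ for $k<N$. The latter inequalities are strict if $x_1\ge\max(\nu^2,\xi)$.
\item[(ii)] The set $\mathcal N=\{k:f_k\le0\}$ consists of consecutive integers. If it is nonempty, then $\hat d<\rank R$, and $\mathcal N$ contains an index $h$ with $x_{h+1}<\xi$.
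\item[(iii)] If $k\in\mathcal N$ and $x_k\ge\xi$, then $\displaystyle\sum_{j:\,x_j<\xi}\frac{a_j^2\sqrt{x_k}}{x_k-x_j}>4\delta$.
\end{enumerate}
\end{theorem}

\begin{proofsketch}
There are three steps.

\textbf{Step 1: First-order conditions.} At a minimizer, $a-z$ is obtained from $z$ by rescaling along the eigenvectors of $D+zz^\top$. The secular equation turns this into a rescaling along the eigenvectors of $D$.

\textbf{Step 2: No new directions.} A stationary point may have a component in an eigenspace orthogonal to $a$. With the eigenvalues of $D+zz^\top$ as coordinates, such a component makes an entrywise nonnegative Loewner matrix singular. The absolute value of a null vector is then a direction of negative curvature.

\textbf{Step 3: Signs.} Two expressions for the rescaling, one for the directions the factors use and one for the rest, give (i) and (ii). An interpolation identity, evaluated at the first index of $\mathcal N$, gives (iii). Full proof in Appendix~\ref{app:filter}.
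\end{proofsketch}

\begin{remark}[Free reviewer intercepts]
\label{rem:free}
If $\lambda_b=0$, the centering hypothesis is unnecessary. Lemma~\ref{lem:reduction} and Theorem~\ref{thm:filter} then hold for every rating matrix, with $R$ replaced by its row-centered version (Appendix~\ref{app:reduction}).
\end{remark}

\subsection{Main Result: BMF Anchors Axis by Axis}

\begin{theorem}[The anchor in every dimension and at every strength]
\label{thm:main}
Consider a centered ground truth, with any $d,\hat d\ge1$ and any positive weights. Every fit has an anchor, and
\begin{equation}
\hat q=\alpha\,(q+V\gamma),\qquad 0<\alpha<1,\qquad \gamma_k=\gamma_k^0+s_k\mu_k,\qquad s_k\le1 .
\label{eq:main}
\end{equation}
The pairs $(\alpha,\gamma)$ that occur are exactly those for which $z=\bigl((1-\alpha)\sigma_q,\ \mu-\alpha(\gamma-\gamma^0)\bigr)$ minimizes \eqref{eq:J} with the data \eqref{eq:coords}. Moreover:
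\begin{enumerate}
\item[(a)] If some skewed axis $k\le\hat d$ has $\sigma_k\ge\nu$, then every skewed axis has coefficient less than $1$.
\item[(b)] If $\hat d>d$, the anchor is unique and every skewed axis has $s_k>0$.
\item[(c)] If $\hat d\le d$, the anchor is unique for Lebesgue-almost every $(\sigma_q,\mu)$. A skewed axis $k\le\hat d$ has $s_k>0$, for every $\nu>0$ and every fit, provided that
\begin{equation}
\sigma_q^2+\sum_{j:\,\sigma_j<\sigma_{\hat d}}\frac{\mu_j^2}{1-\sigma_j^2/\sigma_k^2}\le4\delta\sigma_k .
\label{eq:safe}
\end{equation}
For $\hat d=d$ this condition reads $\sigma_q^2\le4\delta\sigma_k$.
\item[(d)] Among the skewed axes, ordered by polarization, those with $s_k\le0$ are consecutive. If $\hat d=d$, they are the least polarizing ones.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:reduction} and Theorem~\ref{thm:filter} with \eqref{eq:coords}. Since $\sigma_q>0$, we have $x_N=0$ and $P_N\bar r=q^\perp$. The other $x_l$ are the distinct values of $\sigma_k^2$ on skewed axes, and $P_l\bar r=\sum_{k:\sigma_k^2=x_l}\mu_kV_{\cdot k}$. This gives \eqref{eq:main} with $\alpha=f_N$ and $s_k=f_l/f_N$ for $\sigma_k^2=x_l$. On an axis that is not skewed, $\gamma_k=\gamma^0_k$ and the value of $s_k$ is immaterial.

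Part (a) follows from (i). Part (b) follows from (ii) and Lemma~\ref{lem:reduction}, because $\rank R=d+1$. Condition \eqref{eq:safe} is the negation of the inequality in (iii). Part (d) follows from (ii), since for $\hat d=d$ the inequality $x_{h+1}<\sigma_d^2$ forces $h=N-1$.

For the uniqueness in (c), fix $D$ and regard $\|a\|^2/\delta-\min J$ as a function of $a\in\R^{d+1}$. It is finite and is a supremum of affine functions, so it is convex and almost everywhere differentiable. Each minimizer $z$ gives the subgradient $2z/\delta$. Hence the minimizer is unique at every point of differentiability.
\end{proof}

In particular, if $\hat d=d$, $\nu\le\sigma_d$ and $\sigma_q^2\le4\delta\sigma_d$, then $0<s_k<1$ on every skewed axis, however skewed the pool is.

\subsection{Two Explicit Regimes}

We first let the regularization vanish. Here we also allow the true intercepts that \citet{gambaA} permit in the relaxed form of their theorem.

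\begin{theorem}[Vanishing regularization]
\label{thm:limit}
Let $\hat d=d$, and add to a centered ground truth intercepts $c+b_i$ that have mean zero and are uncorrelated with $u_i$. Multiply all weights by a common factor tending to $0$. Then $\hat q\to q+V\gamma^*$, where $\gamma^*$ is the unique minimizer of the strictly convex function
\begin{equation}
\frac{\|\gamma-\gamma^0\|^2}{\delta}+2\tr\bigl(\Sigma_u+(\mu_u-\gamma)(\mu_u-\gamma)^\top\bigr)^{1/2}.
\label{eq:limit}
\end{equation}
With $z=\mu_u-\gamma^*$, it satisfies $\gamma_k^*=\gamma_k^0+s_k\mu_k$, where
\begin{equation}
\frac{s_k}{1-s_k}=\frac{2\delta}{\pi}\int_0^\infty\frac{dt}{(\sigma_k^2+t^2)\bigl(1+\sum_lz_l^2/(\sigma_l^2+t^2)\bigr)} .
\label{eq:sk}
\end{equation}
Consequently $0<s_1\le\dots\le s_d<1$, with $s_k=s_l$ only if $\sigma_k=\sigma_l$, and
\[
\frac{\delta}{\delta+\sigma_k\,(1+\mu^\top\Sigma_u^{-1}\mu)}\le s_k\le\frac{\delta}{\delta+\sigma_k}.
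\]
\end{theorem}

\begin{proofsketch}
Limits of fits are exact decompositions of least penalty. For a given anchor, the least penalty on the factors is a nuclear norm, which yields \eqref{eq:limit}. Its stationarity condition involves an inverse matrix square root, and the resolvent integral for that root gives \eqref{eq:sk}. Full proof in Appendix~\ref{app:regimes}.
\end{proofsketch}

For $d=1$, \eqref{eq:sk} becomes $s=\delta/\bigl(\delta+\sqrt{\sigma_1^2+(\mu_u-\gamma^*)^2}\bigr)$. This is the formula of \citet{gambaA} after their scale variable $\tau$ is eliminated. For $d>1$, proportionality to the mean generally fails: $\gamma^*-\gamma^0$ is parallel to $\mu\neq0$ exactly when $\mu$ is an eigenvector of $\Sigma_u$.

The second regime has more factors than axes.

\begin{theorem}[A spare factor]
\label{thm:spare}
Consider a centered ground truth with $\hat d>d$. Suppose that $\nu+\delta$ is at most the smallest nonzero singular value of $R/\sqrt{nm}$. Then
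\[
\hat q=\delta\,\Bigl(\frac{R^\top R}{nm}\Bigr)^{-1/2}\bar r ,
\]
with the inverse taken on the row space. The anchor is therefore the same for all such weights. For $d=1$ its coefficient is $s=\sigma_q/(\sigma_q+\sigma_1)$.
\end{theorem}

\begin{proofsketch}
Subtracting the proposed scores from every row of $R$ leaves the orthogonal factor of its polar decomposition unchanged. This verifies the first-order condition, which suffices by convexity. Full proof in Appendix~\ref{app:regimes}.
\end{proofsketch}

\section{Tightness: Reversal and Recovery from a Skewed Pool}
\label{sec:tight}

Theorem~\ref{thm:main} leaves room for negative coefficients. They occur already in the setting of \citet{gambaA}, once $\nu$ is positive.

\begin{proposition}[Reversal]
\label{prop:reversal}
Let $d=\hat d=1$, $\sigma=\sigma_1>\nu$ and $\omega=\nu+\delta$. Assume that
\begin{equation}
(\sigma_q-\omega)_+^2/\omega<(\sigma-\nu)^2/\nu
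\label{eq:branch}
\end{equation}
and $\omega^2\sigma\ne\nu\sigma_q^2$. For all sufficiently small $\mu\ne0$, the coefficient $s$ of every fit has the sign of $\omega^2\sigma-\nu\sigma_q^2$. In particular, the constant $4$ in \eqref{eq:safe} cannot be increased. Proof in Appendix~\ref{app:tight}.
\end{proposition}

Condition \eqref{eq:branch} says that at a balanced pool the single factor is spent on ideology and not on quality. For instance, it holds for $\sigma=\sigma_q=1$ and $\nu=\delta=0.1$, and there $\omega^2\sigma-\nu\sigma_q^2=-0.06$. With these values and $\gamma^0=0$, a pool that leans slightly right makes BMF favor left-leaning notes.

In the limit $\nu\to0$, \citet{gambaA} find that uncorrelated quality is recovered exactly when the pool is neutral. One direction of this equivalence survives in full. The other acquires exceptions.

\begin{corollary}[Quality recovery]
\label{cor:recovery}
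Consider a centered ground truth with $\Cov(q,v)=0$, and any $d$, $\hat d$ and weights. If $\mu_u=0$, every fit has anchor $0$. If $\mu_u\ne0$ and some fit has anchor $0$, then $\mu_u$ is an eigenvector of $\Sigma_u$. In that case, writing $\sigma^2$ for its eigenvalue, there is $\ell\in(\sigma,\sigma^2/\nu)$ with
\begin{equation}
\|\mu_u\|^2=(\ell^2-\sigma^2)\Bigl(1-\frac{\nu\ell}{\sigma^2}\Bigr),\qquad
\sigma_q^2=\frac{(\nu\ell^2+\delta\sigma^2)^2}{\nu\ell\sigma^2}.
\label{eq:curve}
\end{equation}
Proof in Appendix~\ref{app:tight}.
\end{corollary}

The running example with $\nu=\delta=1$ lies on this curve at $\ell=4$. Every one-factor fit has $\hat q=q/3$, although $\mu_u=2$ (Appendix~\ref{app:example}).

\section{Noisy and Missing Ratings}
\label{sec:sparse}

Now let $R$ be the matrix of expected ratings. The actual ratings $\tilde r_{ij}$ are independent, with $\E\tilde r_{ij}=r_{ij}$ and $\E\tilde r_{ij}^4\le B$. This includes discrete ratings such as $\pm1$. Each rating is revealed with probability $p$, independently of everything else. The \emph{sampled fit} is a global minimizer of
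\[
\sum_{(i,j)\text{ revealed}}(\tilde r_{ij}-\hat r_{ij})^2+p\,\Lambda(\theta).
\]
The factor $p$ keeps the relative strength of the penalty constant.

\begin{theorem}[Sparse noisy ratings]
\label{thm:sparse}
Take a sequence of instances with $R\one=0$ and $n_p:=p\min(n,m)\to\infty$. Keep $B$, $\hat d$ and the positive numbers $\nu$, $\delta$, $\lambda_b/m$, $\lambda_c/(nm)$ fixed. For every sampled fit there is $z$ in the row space of $R$ such that
\begin{equation}
\Bigl\|\frac{\hat q}{\sqrt m}-(a-z)\Bigr\|^2+J(z)-\min J=O_P\bigl(n_p^{-1/6}\bigr).
\label{eq:sparse}
\end{equation}
Let $q^*$ be the score vector of a fit to $R$ itself.
\begin{enumerate}
\item[(a)] If $\hat d\ge\rank R$, then $\|\hat q-q^*\|^2/m=O_P(n_p^{-1/6})$.
\item[(b)] Suppose the instances are centered ground truths of fixed dimension, and the data \eqref{eq:coords} converge to a limit at which $J$ has a unique minimizer. Then $\|\hat q-q^*\|^2/m\to0$ in probability.
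\end{enumerate}
\end{theorem}

\begin{proofsketch}
The penalty allows only an $O(T^{-2})$ fraction of reviewers and notes to have parameters larger than $T$. Once these are set to zero, the normalized sampled and complete objectives agree up to an additive constant and an error $O_P(T^4n_p^{-1/2})$. Balancing the two errors and applying \eqref{eq:lower} gives \eqref{eq:sparse}. Full proof in Appendix~\ref{app:sparse}.
\end{proofsketch}

The noise need not vanish, and $n_p$ may diverge arbitrarily slowly. Some divergence is needed: if $pn$ stays bounded as $n\to\infty$, each note is unrated with probability bounded away from zero, and an unrated note has score $0$.

\section{Discussion and Conclusion}
\label{sec:discussion}

On a centered ground truth, BMF ranks notes from a single viewpoint at every regularization strength and with any number of factors. That viewpoint departs from $\gamma^0$ only along the principal axes on which the pool is skewed. The size and direction of the departure depend on choices that the scalar limit does not show.

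\emph{Implications for Community Notes.} In the scalar limit, raising the penalty on scores moves the anchor toward neutrality \citep{gambaA}. This advice needs two qualifications. At positive $\nu$ the anchor can pass through the neutral point to the other side, and condition \eqref{eq:safe} says how far the penalty can safely be raised. With a spare factor, in the range of Theorem~\ref{thm:spare}, raising the penalty only rescales the scores. The choice of dimension is thus also a choice of viewpoint, which bears on proposals to add factors \citep{andreou}. Even with the right number of factors, Theorem~\ref{thm:limit} shows that the least polarizing axes pass on the largest share of their skew.

\emph{Limitations and future work.} Our results describe global minimizers, and an optimizer may stop elsewhere. We assume centered rows, apart from the cases in Remark~\ref{rem:free} and Theorem~\ref{thm:limit}. The deployed system has uncentered ratings and penalized reviewer intercepts, and its reviewers choose which notes to rate. We therefore make no claim that reversal occurs on the platform. Extending the sign analysis to that setting remains open, as does finding the best exponent in Theorem~\ref{thm:sparse}.

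\appendix

\section{Notation Table}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$d,\ \hat d$ & Numbers of true axes and fitted factors\\
$\nu,\ \delta$ & Overall strength; price of factors relative to scores\\
$\sigma_k,\ \sigma_q$ & Polarization of axis $k$; standard deviation of $q^\perp$\\
$\gamma^0,\ \mu$ & Viewpoint uncorrelated with leaning; skew $\mu_u-\gamma^0$\\
$a,\ D$ & Normalized average rating; disagreement matrix\\
$z,\ M$ & $a-\hat q/\sqrt m$ and $D+zz^\top$\\
$x_k,\ y_l$ & Interlacing eigenvalues of $D$ and $M$\\
$h$ & Number of the $y_l$ used by the factors\\
\bottomrule
\end{tabular}
\end{center}

\section{Additional Proofs}

\subsection{The Reduced Problem (Lemma~\ref{lem:reduction})}
\label{app:reduction}

We use two standard facts; see \citet{srebro} and \citet[Section~2.2]{udell}. Let $F$ and $H$ range over matrices with $\hat d$ columns. First, if $\rank X\le\hat d$, the minimum of $\|F\|_F^2+\|H\|_F^2$ subject to $FH^\top=X$ is $2\|X\|_*$, where $\|X\|_*$ is the sum of the singular values. Second, for every matrix $Z$,
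\begin{equation}
\min_{F,H}\ \|Z-FH^\top\|_F^2+\nu\|F\|_F^2+\nu\|H\|_F^2=\nu\,\Phi(Z^\top Z).
\label{eq:pca}
\end{equation}
Minimizing first over $F$, which is a ridge regression, and putting $K=HH^\top$ gives
\begin{equation}
\Phi(M)=\min_{K\succeq0,\ \rank K\le\hat d}\ \tr K+\tr\bigl(M(K+\nu I)^{-1}\bigr).
\label{eq:K}
\end{equation}
An optimal $K$ is obtained from any orthonormal eigenbasis of $M$, ordered by decreasing eigenvalue. Give the $l$th vector the eigenvalue $(\sqrt{\ev_l(M)}-\nu)_+$ for $l\le\hat d$, and $0$ otherwise.

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Take $\hat c=0$, $\hat b=0$ and $\hat q=\sqrt m(a-z)$. Put
\[
Z=\frac{R-\one\hat q^\top}{\sqrt{nm}}=C+\frac{\one z^\top}{\sqrt n},\qquad
F=\sqrt{\frac{\lambda_u}{nm\nu}}\,\hat U,\qquad H=\sqrt{\frac{\lambda_v}{nm\nu}}\,\hat V .
\]
Then $\mathcal L/(nm)$ is the objective in \eqref{eq:pca} plus $(\nu/\delta)\|a-z\|^2$. Since $\one^\top C=0$, we have $Z^\top Z=D+zz^\top$. The minimum of $\mathcal L$ over the factors is therefore $nm\nu J(z)$.

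For arbitrary $\theta$, with prediction matrix $\hat R$, consider $(0,0,\Pi\hat q,\hat U,\Pi\hat V)$. Because $\Pi\one=0$ and $R\Pi=R$, its residual matrix is $(R-\hat R)\Pi$, so its squared error is no larger. Its penalty is smaller by at least $\lambda_q\|\hat q-\Pi\hat q\|^2$. This proves \eqref{eq:lower}. Together with the previous paragraph, it shows that the minima agree, that every fit has $\hat q=\Pi\hat q$, and that score vectors correspond to minimizers of $J$.

If $\hat d\ge\rank R$ and $z$ is in the row space, then $\rank Z\le\hat d$. The cutoff $l\le\hat d$ in $\Phi$ is then vacuous, and
\[
\nu\Phi(Z^\top Z)=\min_X\ \|Z-X\|_F^2+2\nu\|X\|_*
\]
with no constraint on $X$. This is convex in $Z$, and $Z$ is affine in $z$.
\end{proof}

For Remark~\ref{rem:free}, let $\Pi$ project onto the row space of the row-centered matrix, which then equals $R\Pi$. In the proof above, set $\hat b$ to the vector of row means wherever it was set to $0$. This costs nothing when $\lambda_b=0$, and the rest is unchanged.

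\subsection{The Spectral Filter (Theorem~\ref{thm:filter})}
\label{app:filter}

\begin{proof}
Let $z$ minimize $J$, and put $M=D+zz^\top$.

\medskip\noindent\textbf{Step 1: First-order conditions.}
Let $K$ be optimal for $M$ in \eqref{eq:K}. Holding $K$ fixed gives a quadratic upper bound on $J$ that is attained at $z$. So $z$ minimizes this quadratic, and
\begin{equation}
a=z+\delta(K+\nu I)^{-1}z .
\label{eq:foc}
\end{equation}
In particular $z\ne0$ and $\langle a,z\rangle>0$.

For now, let $x_1>\dots>x_N$ be the eigenvalues of $D$ with $z_k:=\|P_kz\|>0$. By the end of Step~2 this list will be identified with the one in the statement. Put $e_k=P_kz/z_k$ and $\mathcal H=\operatorname{span}(e_1,\dots,e_N)$. Both $D$ and $M$ preserve $\mathcal H$, and they agree on $\mathcal H^\perp$. The characteristic polynomial of $M$ on $\mathcal H$ is
\[
\prod_l(y-y_l)=\prod_k(y-x_k)\cdot\Bigl(1-\sum_k\frac{z_k^2}{y-x_k}\Bigr).
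\]
Its roots interlace strictly, $y_1>x_1>y_2>\dots>y_N>x_N$. Evaluating at $y=x_k$ gives L\"owner's formula
\begin{equation}
z_k^2=\frac{\prod_l(y_l-x_k)}{\prod_{j\ne k}(x_j-x_k)} .
\label{eq:loewner}
\end{equation}
Conversely, for any strictly interlacing $y$ the right side of \eqref{eq:loewner} is positive. It defines a vector $z(y)\in\mathcal H$ with positive coordinates, and $D+z(y)z(y)^\top$ has the eigenvalues $y_l$ on $\mathcal H$.

Let $w_l\in\mathcal H$ be a unit eigenvector of $M$ for $y_l$, and put $\zeta_l=\langle w_l,z\rangle$. From $(y_lI-D)w_l=\zeta_lz$ we get $\zeta_l\ne0$ and
\begin{equation}
\langle w_l,e_k\rangle=\frac{\zeta_lz_k}{y_l-x_k}.
\label{eq:vectors}
\end{equation}
Choose $K$ from an eigenbasis of $M$ that contains $w_1,\dots,w_N$. The indices with $Kw_l\ne0$ form an initial segment $l\le h$, possibly empty. Then $(K+\nu I)^{-1}w_l=g_lw_l$, where $g_l=y_l^{-1/2}$ for $l\le h$ and $g_l=1/\nu$ for $l>h$. Note that $g_1<\dots<g_h<1/\nu$.

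By \eqref{eq:foc}, $a\in\mathcal H$, so we may write $a=\sum_ka_ke_k$. Expanding $z=\sum_l\zeta_lw_l$ and using \eqref{eq:vectors} gives
\begin{equation}
\sum_l\frac{\zeta_l^2}{y_l-x_k}=1,\qquad
a_k=(1+\delta G_k)z_k,\qquad\text{where}\quad G_k:=\sum_l\frac{g_l\zeta_l^2}{y_l-x_k}.
\label{eq:G}
\end{equation}
Taking the inner products of $(K+\nu I)^{-1}z$ and of $a$ with $w_l$, and dividing by $\zeta_l$, gives
\begin{equation}
\sum_k\frac{z_k^2G_k}{y_l-x_k}=g_l,\qquad \sum_k\frac{a_kz_k}{y_l-x_k}=1+\delta g_l .
\label{eq:interp}
\end{equation}
Finally, $a_k\ge0$. Otherwise, changing the sign of the $k$th coordinate of $z$ would reduce $\|a-z\|$ and preserve the spectrum of $M$.

\medskip\noindent\textbf{Step 2: Every $a_k$ is positive.}
Let $\phi_l(y)=2\sqrt y-\nu$ for $l\le h$ and $\phi_l(y)=y/\nu$ for $l>h$. Vary $y=(y_1,\dots,y_N)$ near its present value. The eigenvalues on $\mathcal H^\perp$ stay fixed, and $\|z(y)\|^2=\sum_ly_l-\sum_kx_k$. The sum subtracted in \eqref{eq:J} is the maximum over all choices of at most $\hat d$ eigenvalues. Keeping the choice made by $K$ therefore gives
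\[
\delta J(z(y))\le\Psi(y):=\text{const}+\sum_l\bigl(y_l+\delta\phi_l(y_l)\bigr)-2\sum_ka_kz_k(y),
\]
with equality at the present point. That point is thus a local minimum of the smooth function $\Psi$.

By \eqref{eq:loewner}, $z_k(y)$ is a constant times $\prod_l|y_l-x_k|^{1/2}$. Hence
\[
\partial_l^2\Psi=\tfrac12\Gamma_{ll}+\delta\phi_l''(y_l),\qquad
\partial_l\partial_{l'}\Psi=-\tfrac12\Gamma_{ll'}\quad(l\ne l'),
\]
where
\[
\Gamma_{ll'}:=\sum_k\frac{a_kz_k}{(y_l-x_k)(y_{l'}-x_k)} .
\]
Partial fractions and \eqref{eq:interp} give
\[
\Gamma_{ll'}=\delta\,\frac{g_{l'}-g_l}{y_l-y_{l'}}\ge0\qquad(l\ne l').
\]
The diagonal of $\Gamma$ is positive, since all $a_kz_k\ge0$ and $\langle a,z\rangle>0$.

Suppose that some $a_k=0$. Then $\Gamma$ is a sum of at most $N-1$ matrices of rank one, so it has a null vector $\eta\ne0$. On the indices $l>h$ the matrix $\Gamma$ is diagonal and positive definite, because $g_l$ is constant there. Thus $\eta_l\ne0$ for some $l\le h$. For the entrywise absolute value $|\eta|$ we obtain
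\[
|\eta|^\top(\nabla^2\Psi)\,|\eta|\le\tfrac12\eta^\top\Gamma\eta+\delta\sum_{l\le h}\phi_l''(y_l)\,\eta_l^2<0 ,
\]
which contradicts local minimality.

So all $a_k>0$, and $x_k$, $P_k$ and $a_k$ are as in the statement. By \eqref{eq:G}, $1+\delta G_k>0$ and
\[
\hat q=\sqrt m\,(a-z)=\sum_kf_kP_k\bar r,\qquad f_k=\frac{\delta G_k}{1+\delta G_k}.
\]
The $f_k$ have the same signs and the same order as the $G_k$.

\medskip\noindent\textbf{Step 3: Signs.}

\emph{Part (i).} All terms of $G_N$ are positive, so $0<f_N<1$. For $k<N$, the first identity in \eqref{eq:G} gives
\[
G_N-G_k=\sum_l(g_l-g_k)\,\zeta_l^2\Bigl[\frac1{y_l-x_N}-\frac1{y_l-x_k}\Bigr].
\]
The bracket is negative for $l\le k$ and positive for $l>k$. So every term is nonnegative, and the sum is positive unless $g$ is constant. If $x_1\ge\max(\nu^2,\xi)$, then $y_1>\nu^2$ and $y_1>\xi\ge\ev_{\hat d+1}(M)$, the last inequality by interlacing. Hence $h\ge1$, and $g$ is not constant.

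\emph{Part (ii).} Suppose that $\mathcal N\ne\emptyset$. Then $h\ge1$, since $h=0$ gives $G_k=1/\nu$ for all $k$. By \eqref{eq:G},
\begin{equation}
G_k=\frac1\nu-\sum_{l\le h}\Bigl(\frac1\nu-g_l\Bigr)\frac{\zeta_l^2}{y_l-x_k}
\quad\text{is strictly increasing in $k$ for $k\ge h$.}
\label{eq:low}
\end{equation}
So $\mathcal N$ contains an index at most $h$.

For those indices we use a second expression. On $\mathcal H$ we have $M\succ0$ and $M^{-1/2}=\frac2\pi\int_0^\infty(M+t^2I)^{-1}dt$. The Sherman--Morrison formula then gives $\langle M^{-1/2}z,e_k\rangle=W(x_k)z_k$, where
\begin{equation}
W(x)=\frac2\pi\int_0^\infty\frac{dt}{(x+t^2)\bigl(1+\sum_jz_j^2/(x_j+t^2)\bigr)}>0 .
\label{eq:W}
\end{equation}
By \eqref{eq:vectors}, also $W(x_k)=\sum_ly_l^{-1/2}\zeta_l^2/(y_l-x_k)$. Therefore
\[
G_k=W(x_k)+\sum_{l>h}\frac{c_l}{x_k-y_l},\qquad c_l:=\bigl(y_l^{-1/2}-1/\nu\bigr)\zeta_l^2 .
\]
For $k\le h$ the denominators are positive. Since some such $G_k$ is nonpositive, some $c_l$ is negative. Hence $h<N$ and $x_h>y_{h+1}>\nu^2$.

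On $x\ge x_h$, each function $(x-\nu^2)/(x+t^2)$ is strictly increasing. Each function
\[
c_l\,\frac{x-\nu^2}{x-y_l}=c_l+\frac{c_l(y_l-\nu^2)}{x-y_l}\qquad(l>h)
\]
is nondecreasing there, because $c_l(y_l-\nu^2)\le0$. Consequently
\begin{equation}
(x_k-\nu^2)\,G_k\quad\text{is strictly decreasing in $k$ for $k\le h$.}
\label{eq:high}
\end{equation}
By \eqref{eq:low} and \eqref{eq:high}, $\mathcal N$ is an interval containing $h$. The eigenvalue $y_{h+1}$ exceeds $\nu^2$ although $Kw_{h+1}=0$. So $w_{h+1}$ is not among the first $\hat d$ vectors of the eigenbasis, and
\[
x_{h+1}<y_{h+1}\le\ev_{\hat d+1}(M)\le\xi .
\]
In particular $\rank M>\hat d$. The range of $M$ lies in the row space of $R$, so $\rank R>\hat d$.

\emph{Part (iii).} Write $\mathcal N=\{k_0,\dots,k_1\}$, with $k_0\le h\le k_1<N$. Use the first identity of \eqref{eq:interp} at $l=k_0$, where $g_{k_0}=y_{k_0}^{-1/2}$. The terms with index $j<k_0$ are negative, since $G_j>0$ and $y_{k_0}<x_j$. The terms with $j\in\mathcal N$ are nonpositive. Also $a_j^2=(1+\delta G_j)^2z_j^2\ge4\delta z_j^2G_j$. Thus
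\[
1\le\sum_{j>k_1}z_j^2G_j\,\frac{\sqrt{y_{k_0}}}{y_{k_0}-x_j}\le\frac1{4\delta}\sum_{j>k_1}a_j^2\,\frac{\sqrt{y_{k_0}}}{y_{k_0}-x_j}.
\]
For $j>k_1$ and $k$ as in (iii), we have $x_j<\xi\le x_k<y_{k_0}$. The function $\sqrt y/(y-x_j)$ is strictly decreasing for $y>x_j$. Replacing $y_{k_0}$ by $x_k$ and enlarging the sum proves (iii).
\end{proof}

\subsection{The Two Explicit Regimes (Theorems~\ref{thm:limit} and~\ref{thm:spare})}
\label{app:regimes}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Call $\theta$ \emph{exact} if it reproduces $R$. Write the penalty as $\lambda\Lambda$, and let $\theta_\lambda$ be a fit. For every exact $\theta$, the squared error of $\theta_\lambda$ plus $\lambda\Lambda(\theta_\lambda)$ is at most $\lambda\Lambda(\theta)$. So the $\theta_\lambda$ are bounded, and each limit point as $\lambda\to0$ is exact and has least penalty among exact vectors. This is the selection principle of \citet{gambaA}. It remains to find the scores of such a vector.

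Let $\theta$ be exact. Write $U$ for the matrix with rows $u_i$, and let a circle denote subtraction of column means. Centering both the rows and the columns of $R$ gives $\hat U^\circ\hat V^{\circ\top}=U^\circ V^\top$, a matrix of rank $d$. Hence $\hat U^\circ$ and $\hat V^\circ$ have the column spaces of $U^\circ$ and $V$.

The vector of row means of $R$ is $\beta=c\one+b$. By hypothesis it is orthogonal to $\one$ and to the columns of $U$. Taking row means of the predictions shows that $\hat b-\beta$ lies in the span of those vectors, so $\|\hat b\|^2=\|\beta\|^2+\|\hat b-\beta\|^2$. The vector $(0,\beta,\hat q^\circ,\hat U,\hat V^\circ)$ is also exact, and it has strictly smaller penalty unless it equals $\theta$.

An exact vector of least penalty therefore satisfies $\one\hat q^\top+\hat U\hat V^\top=\one q^\top+UV^\top$, and $\hat V$ has the column space of $V$. Averaging over reviewers gives $\hat q=q+V\gamma$ for some $\gamma$, and then $\hat U\hat V^\top=(U-\one\gamma^\top)V^\top$. Every $\gamma$ is feasible. By the first standard fact of Appendix~\ref{app:reduction}, the least penalty for a given $\gamma$ is
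\[
\lambda_b\|\beta\|^2+\lambda_qm\bigl(\sigma_q^2+\|\gamma-\gamma^0\|^2\bigr)+2\sqrt{\lambda_u\lambda_v}\,\bigl\|(U-\one\gamma^\top)V^\top\bigr\|_* .
\]
This is strictly convex and coercive in $\gamma$. Since $V^\top V=mI$, it equals a constant plus $\sqrt{\lambda_u\lambda_vnm}$ times \eqref{eq:limit}.

Stationarity of \eqref{eq:limit} reads
\[
\mu-z=\gamma^*-\gamma^0=\delta(\Sigma_u+zz^\top)^{-1/2}z .
\]
The computation that led to \eqref{eq:W} shows that the $k$th coordinate of the right side is $\delta W(\sigma_k^2)z_k$, where $W$ is now formed from $z$ and the $\sigma_j^2$. Hence $\gamma_k^*-\gamma_k^0=s_k\mu_k$ with $s_k/(1-s_k)=\delta W(\sigma_k^2)$, which is \eqref{eq:sk}. The function $W$ is positive and strictly decreasing, which gives the ordering of the $s_k$. Since $|z_l|\le|\mu_l|$, the second factor in the denominator of \eqref{eq:sk} lies between $1$ and $1+\mu^\top\Sigma_u^{-1}\mu$. The two bounds follow from $\frac2\pi\int_0^\infty(\sigma_k^2+t^2)^{-1}dt=1/\sigma_k$. The assumption $\sigma_q>0$ was not used.
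\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spare}]
Work in the coordinates \eqref{eq:coords}, and let $e$ be the first basis vector. Put
\[
A=\begin{pmatrix}\sigma_q&\mu^\top\\0&\diag(\sigma_1,\dots,\sigma_d)\end{pmatrix}.
\]
Then $A^\top e=a$, and $A^\top A=D+aa^\top$ represents $R^\top R/(nm)$ on the row space. Write $A=SO$ with $S\succ0$ and $O$ orthogonal. By hypothesis $S':=S-\delta ee^\top\succeq\nu I$.

Let $z=a-\delta O^\top e$. The matrix $S'O$ is $A$ with its first row replaced by $z^\top$. Hence
\[
M=D+zz^\top=O^\top S'^2O,\qquad z=O^\top S'e .
\]
All eigenvalues of $M^{1/2}=O^\top S'O$ are at least $\nu$, and $\hat d\ge d+1$. So $K=M^{1/2}-\nu I$ is optimal in \eqref{eq:K}. Since $(K+\nu I)^{-1}z=O^\top e$, equation \eqref{eq:foc} holds.

The quadratic upper bound on $J$ given by this $K$ therefore touches $J$ at $z$ and has zero gradient there. As $J$ is convex, its only subgradient at $z$ is $0$, so $z$ is the minimizer. Thus $a-z=\delta O^\top e=\delta(A^\top A)^{-1/2}a$, as claimed.

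For $d=1$, the orthogonal factor $O$ is a positive multiple of
\[
\begin{pmatrix}\sigma_q+\sigma_1&\mu\\-\mu&\sigma_q+\sigma_1\end{pmatrix}.
\]
Indeed, $A$ times the transpose of this matrix is symmetric, with positive trace and determinant. So $\alpha(\sigma_q,s\mu)=a-z$ is proportional to $(\sigma_q+\sigma_1,\mu)$, which gives the value of $s$.
\end{proof}

\subsection{Tightness (Section~\ref{sec:tight})}
\label{app:tight}

We keep the notation of Appendix~\ref{app:filter}.

\begin{proof}[Proof of Proposition~\ref{prop:reversal}]
First let $\mu=0$. By Theorem~\ref{thm:main}, every minimizer has the form $z=(t,0)$, and
\[
J(t,0)=\frac{(\sigma_q-t)^2}{\delta}+\frac{t^2+\sigma^2-\max\{(\sigma-\nu)^2,\ (|t|-\nu)_+^2\}}{\nu}.
\]
This is the minimum of two strictly convex functions of $t$, one for each entry of the maximum. Their least values are
\[
\frac{\sigma_q^2}{\omega}+\frac{\sigma^2}{\nu}-\frac{(\sigma-\nu)^2}{\nu}
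\qquad\text{and}\qquad
\frac{\sigma_q^2}{\omega}+\frac{\sigma^2}{\nu}-\frac{(\sigma_q-\omega)_+^2}{\omega}.
\]
By \eqref{eq:branch} the first is smaller, so the unique minimizer is $t_0=\nu\sigma_q/\omega$. The same condition gives $t_0<\nu+\sqrt{\nu/\omega}\,(\sigma-\nu)<\sigma$.

The function $J$ is jointly continuous in $(z,\mu)$ and is at least $\|a-z\|^2/\delta$. Hence all minimizers tend to $(t_0,0)$ as $\mu\to0$. For $\mu\ne0$ we have $N=2$, $x_1=\sigma^2$, $x_2=0$ and $h=1$. Moreover $y_1\to\sigma^2$ and $y_2\to t_0^2$. Multiply the first identity of \eqref{eq:interp} by $y_l$, and subtract the case $l=2$ from the case $l=1$:
\[
z_1^2G_1\Bigl[\frac{y_1}{y_1-x_1}+\frac{y_2}{x_1-y_2}\Bigr]=\sqrt{y_1}-\frac{y_2}{\nu}\ \longrightarrow\ \sigma-\frac{\nu\sigma_q^2}{\omega^2}.
\]
The bracket is positive and $s$ has the sign of $G_1$. This proves the first claim.

For the second, take $\nu=\delta<\sigma$. The sign is then that of $4\delta\sigma-\sigma_q^2$. At $\sigma_q=2\sqrt{\delta\sigma}$ we have $0<\sigma_q-2\delta<\sigma-\delta$, so \eqref{eq:branch} holds there and for slightly larger $\sigma_q$. Thus $s<0$ occurs with $\sigma_q^2/(\delta\sigma)$ arbitrarily close to $4$.
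\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:recovery}]
The case $\mu_u=0$ is immediate from \eqref{eq:main}. Suppose that $\mu_u\ne0$ and $\gamma=0$. Then $N\ge2$ and $G_k=0$ for all $k<N$. Since $h\in\mathcal N$, we have $G_h=0$. By \eqref{eq:low} and \eqref{eq:high}, no other $G_k$ vanishes. So $N=2$ and $h=1$, and $\mu_u$ lies in a single eigenspace of $\Sigma_u$, with eigenvalue $x_1=\sigma^2$.

Put $\ell=\sqrt{y_1}$. With $G_1=0$ and $x_2=0$, the first identity of \eqref{eq:interp} gives $z_2^2G_2=\ell=y_2/\nu$. Interlacing gives $\sigma<\ell<\sigma^2/\nu$. By \eqref{eq:loewner},
\[
z_1^2=\frac{(\ell^2-\sigma^2)(\sigma^2-\nu\ell)}{\sigma^2},\qquad z_2^2=\frac{\nu\ell^3}{\sigma^2}.
\]
Finally, \eqref{eq:G} gives $\|\mu_u\|=z_1$ and $\sigma_q=z_2+\delta\ell/z_2$. These are the equations \eqref{eq:curve}.
\end{proof}

\subsection{Noisy and Missing Ratings (Theorem~\ref{thm:sparse})}
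\label{app:sparse}

\begin{proof}
Implied constants depend only on the fixed quantities in the statement. Rescaling $\hat U$ and $\hat V$ reciprocally, we may assume $\lambda_u/m=\lambda_v/n=\nu$. Then $\bar\Lambda:=\Lambda/(nm)$ is a fixed positive combination of $\hat c^2$ and the averages of $\hat b_i^2$, $\hat q_j^2$, $\|\hat u_i\|^2$ and $\|\hat v_j\|^2$. Let $\chi_{ij}$ indicate that a rating is revealed. Put $L=\mathcal L/(nm)$ and
\[
\tilde L(\theta)=\frac1{nm}\sum_{i,j}\Bigl[\frac{\chi_{ij}}p(\tilde r_{ij}-\hat r_{ij})^2-\operatorname{Var}\tilde r_{ij}\Bigr]+\bar\Lambda(\theta).
\]
Sampled fits are the minimizers of $\tilde L$. For $t=0,1,2$ define $A^{(t)}_{ij}=\chi_{ij}\tilde r_{ij}^{\,t}/p-\E\tilde r_{ij}^{\,t}$. The $(i,j)$ term of $\tilde L$ exceeds that of $L$ by $1/(nm)$ times
\begin{equation}
A^{(2)}_{ij}-2A^{(1)}_{ij}\hat r_{ij}+A^{(0)}_{ij}\hat r_{ij}^2 .
\label{eq:dev}
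\end{equation}

\medskip\noindent\textbf{Step 1: Concentration.}
Each $A=A^{(t)}$ has independent centered entries of variance $O(1/p)$. Write $A_i$ for its rows, and let
\[
\|A\|_{\infty\to1}=\max_{x\in[-1,1]^n,\ y\in[-1,1]^m}x^\top Ay=\max_{y\in[-1,1]^m}\sum_i|\langle A_i,y\rangle| .
\]
For fixed $y$, the last sum has expectation $O(n\sqrt{m/p})$. Let $\varepsilon_i$ be independent uniform signs. The contraction principle \citep[Theorem~4.12]{ledoux} states that applying a $1$-Lipschitz function vanishing at $0$ to each coordinate increases $\E\sup_\tau|\sum_i\varepsilon_i\tau_i|$, over any bounded set of vectors $\tau$, by a factor of at most $2$. Together with symmetrization, it bounds the expected maximal deviation of the sum from its mean by
\[
4\,\E\max_y\Bigl|\sum_i\varepsilon_i\langle A_i,y\rangle\Bigr|=4\sum_j\E\Bigl|\sum_i\varepsilon_iA_{ij}\Bigr|=O\bigl(m\sqrt{n/p}\bigr).
\]
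Hence
\[
\epsilon:=n_p^{-1/2}+\max_t\frac{\|A^{(t)}\|_{\infty\to1}}{nm}=O_P(n_p^{-1/2}).
\]
We work on the event $\epsilon\le1$, whose probability tends to $1$.

\medskip\noindent\textbf{Step 2: Truncation.}
Comparison with $\theta=0$ shows that all minimizers of $L$ and of $\tilde L$ have $\bar\Lambda=O(1)$. Take any such $\theta$, and let $T=\epsilon^{-1/6}$. Call reviewer $i$ heavy if $\hat b_i^2+\|\hat u_i\|^2>T^2$, and note $j$ heavy if $\hat q_j^2+\|\hat v_j\|^2>T^2$. On each side the heavy fraction is $O(T^{-2})$. Let $\theta'$ be $\theta$ with the parameters of heavy reviewers and notes set to zero. The two vectors predict alike on the rectangle $Q$ of pairs with no heavy member.

In a heavy row, $\theta'$ predicts $\hat c+\hat q_j'$, which has mean square $O(1)$ over $j$. The same holds for heavy columns. Therefore
\begin{equation}
\frac1{nm}\sum_{(i,j)\notin Q}\bigl[(r_{ij}-\hat r'_{ij})^2+\operatorname{Var}\tilde r_{ij}\bigr]=O(T^{-2})=O(\epsilon^{1/3}).
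\label{eq:off}
\end{equation}
Next, $\hat r'_{ij}$ is a sum of $\hat d+3$ products of a function of $i$ and a function of $j$, each bounded by $O(T)$. So the sum of \eqref{eq:dev} at $\theta'$ over any rectangle is $O(nmT^4\epsilon)=O(nm\epsilon^{1/3})$ in absolute value.

Apply this bound to the full rectangle and use \eqref{eq:off}. This gives
\begin{equation}
\tilde L(\theta')\le L(\theta)+O(\epsilon^{1/3}).
\label{eq:up}
\end{equation}
In the other direction, discard from $\tilde L(\theta)$ the nonnegative squared errors outside $Q$, apply the bound to $Q$, and use \eqref{eq:off}. This gives
\begin{equation}
\tilde L(\theta)\ge L(\theta')+\bar\Lambda(\theta)-\bar\Lambda(\theta')-O(\epsilon^{1/3}).
\label{eq:down}
\end{equation}

\medskip\noindent\textbf{Step 3: Conclusion.}
Inequality \eqref{eq:up}, at a minimizer of $L$, gives $\min\tilde L\le\nu\min J+O(\epsilon^{1/3})$. Now let $\theta$ be a sampled fit, and put $z=a-\Pi\hat q'/\sqrt m$. We have $\bar\Lambda(\theta)-\bar\Lambda(\theta')\ge\nu\|\hat q-\hat q'\|^2/(\delta m)$. Combining \eqref{eq:down} with \eqref{eq:lower} at $\theta'$ yields
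\[
J(z)-\min J+\frac{\|\hat q-\hat q'\|^2+\|\hat q'-\Pi\hat q'\|^2}{\delta m}=O(\epsilon^{1/3}).
\]
This proves \eqref{eq:sparse}.

Let $z^*=a-q^*/\sqrt m$. In case (a), the convexity in Lemma~\ref{lem:reduction} gives $\|z-z^*\|^2\le\delta\,(J(z)-\min J)$, and the claim follows. In case (b), the functions $J$, written in the coordinates \eqref{eq:coords}, converge locally uniformly and are bounded below by $\|a-z\|^2/\delta$. Every sequence of points with $J-\min J\to0$ therefore converges to the unique minimizer of the limit. This applies to $z^*$, and in probability to $z$.
\end{proof}

\section{Running Example Details}
\label{app:example}

Here $a=(\sqrt{18},2)$, $D=\diag(0,8)$ and $\delta=1$.

\paragraph{One factor, $\nu\to0$.}
The anchor solves $\gamma=2/\bigl(1+\sqrt{8+(2-\gamma)^2}\bigr)$, so $\gamma\approx0.47$.

\paragraph{One factor, $\nu=1$.}
Insert \eqref{eq:K} into $J$ and minimize over $z$ first. This gives $a-z=(K+2I)^{-1}a$ and leaves
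\[
\tr K+\tr\bigl(D(K+I)^{-1}\bigr)+a^\top(K+2I)^{-1}a .
\]
For $K=tww^\top$, with $t\ge0$ and $\|w\|=1$, this equals $13+w^\top Y_tw$, where
\[
Y_t=\diag\Bigl(t+6,\ \frac{t^2-t+6}{t+1}\Bigr)-\frac{t}{2(t+2)}\,aa^\top,\qquad
\det Y_t=\frac{(t-3)^2(t^2+2t+8)}{(t+1)(t+2)} .
\]
The matrix $Y_t$ is a positive definite matrix minus a matrix of rank at most one, so it has a positive eigenvalue. The determinant then shows that $Y_t\succ0$ for $t\ne3$, and that $Y_3$ is positive semidefinite of rank one. Its kernel is spanned by $(1,\sqrt2)$. The unique global minimizer is thus
\[
K=\begin{pmatrix}1&\sqrt2\\\sqrt2&2\end{pmatrix},\qquad a-z=(K+2I)^{-1}a=(\sqrt2,0).
\]
Hence $\hat q=q/3$, and the anchor is $0$.

\paragraph{Two factors, $\nu=1$.}
The matrix $D+aa^\top$ has eigenvalues $24$ and $6$, and $\nu+\delta=2\le\sqrt6$. Theorem~\ref{thm:spare} gives $s=\sqrt{18}/(\sqrt{18}+\sqrt8)=3/5$, so the anchor is $6/5$.

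\end{document}
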